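# Distributed Matching of Arbitrary Graphs with $\tilde O(n^{4/3})$ Bits per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact graph matching in a connected network of $n$ agents, where agent $i$ holds only the $i$th columns of two adjacency matrices. We show that the agents can decide whether the graphs are isomorphic, and determine all their isomorphisms, while sending $\tilde O(n^{4/3})$ bits over each link. The graphs need not be asymmetric or friendly, and the stopping time is known in advance. The algorithm is randomized and asks $\tilde O(n^{4/3})$ linear queries in $O(\log^2 n)$ rounds. The best earlier bound was $\tilde O(n^{3/2})$. The proof combines a procedure that transfers known columns between the two graphs with a near-linear query algorithm for candidate matchings whose disagreement has low rank. Local computation is unrestricted.

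## I. Introduction

Matching two graphs with adjacency matrices $A$ and $B$ means finding a permutation matrix $P$ with $PA=BP$. When the matrices are spread over a network, no single agent can evaluate this equation. Collecting them in one place can put $\Theta(n^2)$ bits on a link. A basic question for distributed graph matching is how much of this traffic can be avoided.

Tran, Sun, Anderson and Ahn [1] studied the setting in which each agent holds one column of each matrix. Building on the convex relaxation of Aflalo, Bronstein and Kimmel [2], they gave a primal-dual flow that converges to the matching of two isomorphic friendly graphs. Their agents exchange $n\times n$ matrices. They left open the treatment of symmetric graphs, and noted the difficulty of bounding or detecting the stopping time.

Several results are known in neighboring models. Levi and Medina [3] decide isomorphism in $O(n)$ rounds of short messages when one graph is entirely known to a single node. Fischer and Matsliah [4] and Onak and Sun [5] distinguish two unknown isomorphic graphs from graphs that are far from isomorphic. For the exact problem with both graphs unknown, the closest work is that of Chen, Cheung, Hsiang and Tsai [6]. They give a linear sketch of $O(n^{3/2}\log n)$ bits, which yields $\tilde O(n^{3/2})$ bits per link in the setting of [1].

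We follow [6] in recovering sparse differences of rows, guessing the images of a few anchor vertices, and verifying the resulting candidates. Anchors go back at least to [7]. This approach meets two separate obstacles at $n^{3/2}$:

- An anchor is useful only if its column is known in both graphs, and independent samples need $\sqrt n$ columns before they overlap.
- A Freivalds test [8] with $nk$ queries accepts a rank-one disagreement with probability $2^{-\Theta(k)}$, so it can verify only $2^{O(k)}$ candidates.

The contributions of this paper remove both obstacles. First, we show how to learn many columns of one graph by describing them through known columns of the other, before any matching is known. With $\tilde O(n^{4/3})$ queries, this leaves $2^{\tilde O(n^{2/3})}$ candidates. Second, we prove that among *any* set of candidates with disagreements of rank at most $r$, the isomorphisms can be identified with $\tilde O(nr)$ queries. A two-sided sketch connects the two results by removing the candidates of high rank. The quadratic gain available from two-sided queries was observed, for a different problem, by Amsel et al. [9].

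Section II fixes the model and states the main theorems. Section III presents the algorithm and its analysis, and Section IV concludes. The Appendix proves the transfer lemma.

## II. Preliminaries and Problem Formulation

*Notation.* Let $V=\{1,\dots,n\}$, with $n$ sufficiently large, and put
$$\lambda=\lceil\log_2 n\rceil,\qquad k=\lceil n^{1/3}\rceil .$$
The symbol $\tilde O$ hides powers of $\log n$. We write w.h.p. for probability $1-\tilde O(n^{-2})$. The field $\mathbb F_3$ is identified with $\{-1,0,1\}$, and all ranks are over $\mathbb F_3$. The *weight* of a vector is its number of nonzero entries.

Unless stated otherwise, $A$ and $B$ are adjacency matrices of simple undirected graphs on $V$. For $G\in\{A,B\}$ and a pair of vertices $e=(u,u')$, define
$$G[e,v]=G[u,v]-G[u',v],\qquad \Delta_G(e)=\{v:G[e,v]\ne0\},\qquad d_G(e)=|\Delta_G(e)|.$$
The *disagreement* of a permutation $\theta$ is the symmetric matrix
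$$D_\theta[u,v]=A[u,v]-B[\theta u,\theta v].$$
The set of isomorphisms is $\mathrm{Iso}(A,B)=\{\theta:D_\theta=0\}$.

### A. Linear Queries

A *query* returns an $\mathbb F_3$-linear function of the entries of $A$ and $B$. Queries are asked in *rounds*, and each round may depend on earlier answers. We use two standard facts.

**Lemma 1.** Let $z$ be a vector of linear functions of $(A,B)$. Suppose that $z$ has a description of at most $m$ bits, under a decoding rule determined by the data already known. Then one round of $O(m+\lambda)$ queries determines $z$ w.h.p.

*Proof.* Ask for $m+3\lambda$ uniformly random linear combinations of the coordinates of $z$. There are fewer than $2^{m+1}$ describable vectors. Each incorrect one agrees with all the answers with probability $3^{-m-3\lambda}$. ∎

**Lemma 2** (cf. [10]). Let $0<\varepsilon\le1$. Fix at most $n^4$ vectors, each the sum of a known vector and a difference of two columns of $G$. One round of $O(n\lambda^2/\varepsilon^2)$ queries gives, w.h.p., an estimate in $[d,(1+\varepsilon)d]$ for the weight $d$ of each vector.

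*Proof.* For each $t\in\{2^{-1},\dots,2^{-\lambda-1}\}$, draw $O(\lambda/\varepsilon^2)$ vectors $x$ and query $x^\top G$. The entries of $x$ are independent: each is uniform in $\mathbb F_3$ with probability $t$, and zero otherwise.

If one of the given vectors $y$ has weight $d$, then $x^\top y$ is known, and it is nonzero with probability $\frac23(1-(1-t)^d)$. By Hoeffding's inequality, all these probabilities are estimated within $\varepsilon/50$.

If $(1+\varepsilon)d<d'\le n$, the probabilities for $d$ and $d'$ differ by at least $\varepsilon/24$ at the rate with $1/4<td'\le1/2$. Hence the largest weight consistent with the estimates is an admissible answer. ∎

### B. Graph Matching over a Network

**Theorem 1.** For every constant $c$, there is a randomized algorithm that asks $\tilde O(n^{4/3})$ linear queries in $O(\log^2n)$ rounds and, for any two simple graphs on $n$ vertices, outputs $\mathrm{Iso}(A,B)$ with probability at least $1-n^{-c}$.

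As in [1], let $\mathcal H$ be an arbitrary connected undirected interaction graph on $n$ agents. Agent $i$ knows $n$, its index, and the $i$th columns of $A$ and $B$. In one time step, each link carries $O(\log n)$ bits.

**Theorem 2.** Let $A$ and $B$ be arbitrary undirected graphs with edge weights of $O(\log n)$ bits. There is a randomized protocol on $\mathcal H$ that stops after a prescribed number $\tilde O(n^{4/3})$ of time steps, and so sends $\tilde O(n^{4/3})$ bits over each link. With probability at least $1-1/n$, every agent then knows all the weight-preserving isomorphisms, and in particular whether one exists.

Taking $A=B$ gives the automorphism group at the same cost.

## III. Distributed Algorithm for Graph Matching

The steps of the following algorithm are defined in the subsections below. When several repetitions of a step are used, the analysis is on the event that all of them succeed. Its probability is bounded in Section III-F.

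> **Algorithm 1: Computation of $\mathrm{Iso}(A,B)$.**
> 1. Estimate the distances between rows. At each distance scale, learn the row differences on a random set of columns of $A$.
> 2. At all scales in parallel, transfer known columns between $A$ and $B$ for $O(\log^2 n)$ phases.
> 3. Form a list of $2^{\tilde O(k^2)}$ candidate permutations.
> 4. Remove the candidates whose disagreement has rank at least $k\lambda^3$.
> 5. Identify the isomorphisms among the remaining candidates, and recover $\mathrm{Iso}(A,B)$ from them.

### A. Scales and Known Columns

Put $J=600\lambda^2$ and $\varepsilon=1/J$. Since $A$ and $B$ are symmetric, Lemma 2 gives estimates with
$$d_G\le\hat d_G\le(1+\varepsilon)d_G$$
for all pairs. Let $\mathcal P^G(\tau)$ be the partition of $V$ into the connected components of $\{e:\hat d_G(e)\le\tau\}$.

A column $v$ of $G$ is *known on* a partition if $G[e,v]$ is known for every pair $e$ inside a class. It suffices to know these values on a spanning tree of each class.

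The *scales* are $s=32k,64k,\dots$, up to the first value that is at least $n$. Fix a scale $s$ and set
$$\mathcal P^G_j=\mathcal P^G\big(8s(1+\varepsilon)^{J-j}\big),\qquad 0\le j\le J.$$
The bounds on $\hat d_G$ give the following for every isomorphism $\pi$.

- **(P1)** $\mathcal P_j^G$ refines $\mathcal P_{j-1}^G$. The map $\pi^{-1}$ sends each class of $\mathcal P_j^B$ into a class of $\mathcal P_{j-1}^A$, and $\pi$ sends each class of $\mathcal P_j^A$ into a class of $\mathcal P_{j-1}^B$.
- **(P2)** Every pair with $d_G(e)\le4s$ lies inside a class of every $\mathcal P_j^G$.

We maintain increasing sets $K_j^G$ of columns known on $\mathcal P_j^G$. Let $K_0^B=\emptyset$, and let $K_0^A$ contain each column independently with probability $16k/s$. By Chernoff's inequality, w.h.p.
$$|\Delta_A(e)\cap K_0^A|\ge2k\quad\text{whenever } d_A(e)>s/2. \tag{1}$$

The classes of $\mathcal P_0^A$ have known spanning trees whose edges satisfy $d_A(e)\le24s$. W.h.p. each such edge has only $O(k)$ nonzero values on $K_0^A$. Lemma 1 therefore makes $K_0^A$ known with $\tilde O(nk)$ queries.

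### B. Transfer of Known Columns

We measure the value of new columns by their ability to separate rows that the known columns leave close together.

Draw a rate $t$ uniformly from $\{2^{-1},\dots,2^{-\lambda-1}\}$, and let $S$ contain each column independently with probability $t$. For $i\le j$, let $Z^G_{j,i}(u)$ consist of the vertices in the $\mathcal P_j^G$-class of $u$ whose rows agree with row $u$ on $S\cap K_i^G$.

In phase $j\in\{1,\dots,J\}$, a *test at $u$* is a pair $(t,e)$ with $e=(u,u')$, where $u'$ is uniform in $Z^G_{j,j-1}(u)$. The algorithm can sample tests from what it already knows. Define the *gain* of a set $N$ of columns by
$$g_u^G(N)=\mathbb E\min\{1,\ t\,|N\cap\Delta_G(e)|\},\qquad g^G(N)=\frac1n\sum_u g_u^G(N).$$
These functions depend on the phase. They are monotone and submodular.

**Lemma 3 (Transfer).** In phase $j$, four rounds with $\tilde O(nk)$ queries achieve the following with probability $1-O(\lambda^{-4})$. They find a set $N^B\subseteq V\setminus K_{j-1}^B$ and make it known on $\mathcal P_j^B$. For every isomorphism $\pi$, the set $U^B=\pi(K_{j-1}^A)\setminus K_{j-1}^B$ satisfies
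$$g^B(N^B\cup U^B)-g^B(N^B)\le 8\lambda^2/k. \tag{2}$$

*Proof.* See the Appendix. ∎

We also apply the lemma with the graphs exchanged, obtaining $N^A$ and the analogous bound for $U^A=\pi^{-1}(K_{j-1}^B)\setminus K_{j-1}^A$. We then set $K_j^G=K_{j-1}^G\cup N^G$.

For an isomorphism $\pi$, let
$$C_\pi=K_J^A\cap\pi^{-1}(K_J^B)$$
be the set of columns finally known in both graphs. Call a pair $e$ *weak* if $s/2<d_A(e)\le4s$ and $|\Delta_A(e)\cap C_\pi|<k$.

**Lemma 4.** For every isomorphism $\pi$, some set of $O(\lambda^3k^2)$ vertices meets every weak pair.

*Proof.* We use the potential $\Phi^G_j(u)=\mathbb E\ln|Z^G_{j,j}(u)|\in[0,\lambda]$. A logarithmic class-size potential also appears in [6].

*Step 1: Gain decreases the potential.* We omit $G$ from the notation. By (P1), $Z_{j,j}(u)\subseteq Z_{j,j-1}(u)\subseteq Z_{j-1,j-1}(u)$. Given $t$, the set $S\cap N$ is independent of $S\cap K_{j-1}$. Using $-\ln x\ge1-x$, we obtain
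$$
\begin{aligned}
\Phi_{j-1}(u)-\Phi_j(u)&\ge\mathbb E\Big[1-\frac{|Z_{j,j}(u)|}{|Z_{j,j-1}(u)|}\Big]\\
&=\mathbb E\big[1-(1-t)^{|N\cap\Delta(e)|}\big]\ \ge\ \tfrac12 g_u(N).
\end{aligned}\tag{3}
$$

*Step 2: A weak pair offers gain in every phase.* Fix a weak pair $e$ and a phase $j$. Put
$$a=|\Delta_A(e)\cap K^A_{j-1}|,\qquad b=|\Delta_B(\pi e)\cap K^B_{j-1}|.$$
By (1), $\max(a,b)\ge2k$. Under the identification $\pi$, fewer than $k$ columns are counted in both numbers.

Suppose $a\ge b$ and write $\pi e=(u_1,u_2)$. Then $|U^B\cap\Delta_B(u_1,u_2)|\ge a/2$. Consider the rate $t$ with $1/4<ta\le1/2$. With probability at least $1-tb\ge1/2$, the set $S\cap K^B_{j-1}$ misses $\Delta_B(u_1,u_2)$. In that case (P2) gives $Z^B_{j,j-1}(u_1)=Z^B_{j,j-1}(u_2)$. Moreover, every vertex $u'$ satisfies
$$t|U^B\cap\Delta_B(u_1,u')|+t|U^B\cap\Delta_B(u_2,u')|\ge ta/2\ge1/8 .$$
There are at most $2\lambda$ rates, so
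$$g^B_{u_1}(U^B)+g^B_{u_2}(U^B)\ge\frac1{32\lambda}.$$
If $b>a$, the same argument gives this bound in $A$, for $U^A$ and the endpoints of $e$.

*Step 3: Counting.* Suppose there are $M\ge2^{10}\lambda^3n/k$ disjoint weak pairs. Consider their $2M$ endpoints in $A$ and the $2M$ images of these endpoints in $B$. By Step 2, monotonicity and (2), the sum of $g_u^G(N^G)$ over these $4M$ vertices is, in every phase, at least
$$\frac M{32\lambda}-\frac{16\lambda^2n}k\ge\frac M{64\lambda}.$$
By (3), their total potential falls by at least $M/(128\lambda)$ per phase. It starts at no more than $4M\lambda$, which forces $J\le512\lambda^2$, a contradiction. The endpoints of a maximal family of disjoint weak pairs therefore form the required set. ∎

### C. A Short List of Candidates

A permutation $f$ is *$s$-close* to $\pi$ if $d_B(fu,\pi u)\le s$ for all $u$. The algorithm works with two conditions on a permutation $\theta$.

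- $\theta$ is *near $f$* at scale $s$ if $\hat d_B(fu,\theta u)\le2s$ for all $u$.
- $\theta$ is *consistent on $C\subseteq V$* if $A[e,v]=B[\theta e,\theta v]$ whenever $v\in C$, the pair $e$ lies inside a class of $\mathcal P^A(8s)$, and $\theta e$ lies inside a class of $\mathcal P^B(8s)$.

Consistency can be checked when $C$ and $\theta C$ are known on these partitions. An isomorphism is always consistent, and it is near every $f$ that is $s$-close to it.

Suppose that an isomorphism $\pi$ and a permutation $\theta$ are both near $f$, and put $\sigma=\pi^{-1}\theta$. Then $d_A(u,\sigma u)\le4s$ for all $u$. Consequently $d_B(\theta u,\theta\sigma u)=d_A(\sigma u,\sigma^2u)\le4s$ as well. If $\theta$ is consistent on $C$, applying consistency to the pairs $(u,\sigma u)$ gives
$$D_\theta[u,v]=D_\theta[\sigma u,v]\qquad(u\in V,\ v\in C). \tag{4}$$
Since $\pi$ is an isomorphism, we also have
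$$D_\theta[u,v]=A[u,v]-A[\sigma u,\sigma v]. \tag{5}$$
Both identities hold over the integers.

**Lemma 5.** Let $s$ be a scale, and let $f$ be $s$-close to an isomorphism $\pi$. There is an advice string of $O(\lambda^4k^2)$ bits from which, given $f$ and the known columns, a fixed rule computes a permutation that is $(s/2)$-close to $\pi$.

*Proof.* Choose $C\subseteq C_\pi$ of size $O(\lambda n/k)$ that meets every $\Delta_A(e)$ with $|\Delta_A(e)\cap C_\pi|\ge k$. Such a set exists by random sampling and a union bound over pairs. Let $X$ be the set in Lemma 4.

The advice lists $C$, $X$, and the values of $\pi$ on them. The rule returns the first permutation $\theta$ that has these values, is near $f$, and is consistent on $C$. One exists because $\pi$ qualifies.

The permutation $\sigma=\pi^{-1}\theta$ fixes $C\cup X$ pointwise. For $v\in C$, the column $D_\theta[\cdot,v]$ is constant on each cycle of $\sigma$ by (4), and it sums to zero on that cycle by (5). Thus it vanishes. This means that $C$ misses $\Delta_A(u,\sigma u)$, and hence
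$$|\Delta_A(u,\sigma u)\cap C_\pi|<k\quad\text{for all }u.$$

If $\sigma u\ne u$, neither $u$ nor $\sigma u$ belongs to $X$, so $(u,\sigma u)$ is not weak. Its distance is at most $4s$, so it must be at most $s/2$. Finally, $d_B(\pi u,\theta u)=d_A(u,\sigma u)$. ∎

At the largest scale, the identity is $s$-close to every isomorphism. Starting from it, apply the rule at successively smaller scales with all possible advice strings, discarding strings for which it is undefined. This gives a list $\mathcal F$ with
$$\log_2|\mathcal F|=O(\lambda^5k^2). \tag{6}$$
For every isomorphism, some member of $\mathcal F$ is $16k$-close to it.

Now take $s=16k$. Each class of $\mathcal P^G(8s)$ has a spanning tree whose edges satisfy $d_G(e)\le128k$. By Lemma 1, $\tilde O(nk)$ queries make *all* columns of both graphs known on these partitions. Let $\mathrm{Sol}(f)$ be the set of permutations that are near $f$ and consistent on $V$ at this scale.

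**Lemma 6.** Every isomorphism belongs to $\mathrm{Sol}(f)$ for some $f\in\mathcal F$. If $\mathrm{Sol}(f)$ contains an isomorphism, all its members are isomorphisms.

*Proof.* The first statement follows from the construction of $\mathcal F$. For the second, let $\pi,\theta\in\mathrm{Sol}(f)$, where $\pi$ is an isomorphism. By (4) and symmetry, $D_\theta$ is constant on the product of any two cycles of $\sigma$. By (5), its sum over that product is zero. Hence $D_\theta=0$. ∎

Let $\mathcal L$ consist of the first member of each nonempty $\mathrm{Sol}(f)$. By Lemma 6, it remains to determine $\mathcal L\cap\mathrm{Iso}(A,B)$.

### D. Removing Disagreements of High Rank

**Lemma 7.** Let $r=k\lambda^3$. One round of $2nr$ queries finds, w.h.p., a set $\mathcal T\subseteq\mathcal L$ that contains every isomorphism in $\mathcal L$ and satisfies $\operatorname{rank}D_\theta<r$ for all $\theta\in\mathcal T$.

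*Proof.* Draw uniform matrices $X,Y\in\mathbb F_3^{n\times r}$, and query $AX$ and $BY$. If $P$ is the permutation matrix of $\theta$, then $E=PA-BP=PD_\theta$, and we can compute
$$Y^\top EX=Y^\top P(AX)-(BY)^\top PX .$$
Keep $\theta$ when this matrix is zero. Every isomorphism is kept.

Suppose $\operatorname{rank}E\ge r$. The columns of $EX$ are independent and uniform in the range of $E$. If $\operatorname{rank}EX\le r/2$, then at least $r/2$ of them fall in the span of their predecessors while that span has dimension at most $r/2$. This has probability at most $2^r3^{-r^2/4}$. If $\operatorname{rank}EX>r/2$, then $Y^\top EX=0$ with probability at most $3^{-r^2/2}$. Since $r^2=k^2\lambda^6$, a union bound using (6) finishes the proof. ∎

### E. Matching under Low-Rank Disagreement

The next theorem places no bound on the number of candidates.

**Theorem 3.** Let $r\ge1$, and let $\mathcal T$ be any known set of permutations with $\operatorname{rank}D_\theta\le r$ for all $\theta\in\mathcal T$. Then $\mathcal T\cap\mathrm{Iso}(A,B)$ can be found w.h.p. with $\tilde O(nr)$ queries in $O(\log n)$ rounds.

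*Proof.* Suppose that $\mathcal T$ is nonempty and every column of every $D_\theta$, $\theta\in\mathcal T$, has weight at most $w$, where $1\le w\le n$. We show how to reduce this bound to $w/2$ in two rounds with $\tilde O(nr)$ queries, discarding only non-isomorphisms. Starting from $w=n$, at most $\lambda+1$ repetitions leave exactly the isomorphisms.

Put
$$\eta=w/30,\qquad m=\lceil n\ln(2n^2)/\eta\rceil .$$

*Step 1: Choosing a generating set.* Fix $\theta_0\in\mathcal T$ and start with $\mathcal T_0=\{\theta_0\}$. Let $\Gamma$ be the group generated by $\theta_0^{-1}\mathcal T_0$, and let $\Lambda=\theta_0\Gamma$. Let $x$ be uniform in $V^m$, on which permutations act coordinatewise. As long as some $\theta\in\mathcal T$ has $\Pr[\theta x\notin\Lambda x]>1/2$, add it to $\mathcal T_0$ and update $\Gamma$ and $\Lambda$.

If $\theta_0^{-1}\theta$ moves a fraction $p$ of a $\Gamma$-orbit out of that orbit, then the new orbit containing it is at least $1+p$ times as large. Since $\log_2(1+p)\ge p$, each addition increases $\mathbb E\log_2|\Gamma x|$ by at least $1/2$. This expectation never exceeds $m\lambda$. The process therefore stops with $|\mathcal T_0|\le2m\lambda+1$ and
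$$\Pr[\theta x\in\Lambda x]\ge1/2\qquad\text{for every }\theta\in\mathcal T. \tag{7}$$

*Step 2: Learning the disagreements on $\Lambda$.* A symmetric matrix $D$ is determined by any set $I$ of columns forming a basis of its range, through
$$D=D[\cdot,I]\,D[I,I]^{-1}D[I,\cdot].$$
Each $D_\theta$ thus has a description of $O(rw\lambda)$ bits. By Lemma 1, we learn all $D_\theta$ with $\theta\in\mathcal T_0$ using $O(m\lambda\cdot rw\lambda)=O(nr\lambda^3)$ queries.

For permutations $\alpha,\beta,\gamma$ and a matrix position $z$, put $z'=\beta^{-1}\gamma z$. Then
$$D_{\alpha\beta^{-1}\gamma}[z]=D_\gamma[z]-D_\beta[z']+D_\alpha[z'].$$
The coset $\Lambda$ is the closure of $\mathcal T_0$ under $(\alpha,\beta,\gamma)\mapsto\alpha\beta^{-1}\gamma$. Hence $D_\gamma$ is now known for every $\gamma\in\Lambda$.

*Step 3: Assigning types to columns.* A *type* is a quadruple $\tau=(c,c',c_1,c_2)\in V^4$. Define
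$$\Lambda_\tau=\{\gamma\in\Lambda:\gamma c_1=c',\ \gamma c=c_2\}.$$
For $\theta$ with $\theta c=c'$, call a vertex $u$ *regular* if $\theta u\in\Lambda_\tau u$.

Fix $\theta\in\mathcal T$ and $c\in V$, and put $c'=\theta c$. If $\theta x=\gamma x$ with $\gamma\in\Lambda$, then all coordinates of $x$ are regular for the choice $c_1=\gamma^{-1}c'$, $c_2=\gamma c$. By (7), some fixed choice of $(c_1,c_2)$ makes all $m$ coordinates regular with probability at least $1/(2n^2)$. For this choice, at most $n\ln(2n^2)/m\le\eta$ vertices are irregular. Assign such a type to $(\theta,c)$. This requires no queries.

Write $\delta_\theta=D_\theta[\cdot,c]$. For a regular $u$, choose $\gamma\in\Lambda_\tau$ with $\gamma u=\theta u$, and put $y_\theta(u)=D_\gamma[u,c_1]$. For an irregular $u$, put $y_\theta(u)=0$. The vector $y_\theta$ is known, and
$$\delta_\theta(u)=A[u,c]-A[u,c_1]+y_\theta(u)\qquad\text{for regular }u. \tag{8}$$

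*Step 4: Columns of the same type are close.* The *cells* of $\tau$ are the vertex orbits of the subgroup of $\Gamma$ that fixes both $c$ and $c_1$. If $\beta$ belongs to this subgroup and $v\in\{c,c_1\}$, then
$$A[u,v]-A[\beta u,v]=D_{\theta_0\beta}[u,v]-D_{\theta_0}[\beta u,v],$$
which is known. By (8), we can therefore check whether $\delta_\theta$ is constant on the regular vertices of each cell. Discard $\theta$ if this fails for some $c$. No isomorphism is discarded.

Let $(\theta,c)$ and $(\theta',c)$ remain and have the same type. We claim that
$$\delta_\theta\text{ and }\delta_{\theta'}\text{ differ in at most }4\eta\text{ positions}. \tag{9}$$
All members of $\Lambda_\tau$ map a given cell $O$ onto the same set $O'$. Consider the integer
$$\Sigma=\sum_{u\in O}A[u,c]-\sum_{v\in O'}B[v,c'].$$
Let $i$ and $i'$ count the vertices of $O$ that are irregular for $\theta$ and for $\theta'$. If $O$ has no regular vertex for one of them, then $|O|\le i+i'$.

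Otherwise let $\kappa,\kappa'\in\{-1,0,1\}$ be the two constant values. The permutation $\theta$ maps the regular vertices of $O$ injectively into $O'$. Hence $|\Sigma-\kappa(|O|-i)|\le i$, and so $\big|\Sigma-\kappa|O|\big|\le2i$. Likewise $\big|\Sigma-\kappa'|O|\big|\le2i'$. If $\kappa\ne\kappa'$, these inequalities give $|O|\le2(i+i')$. If $\kappa=\kappa'$, the vectors differ in at most $i+i'$ positions of $O$.

In every case the cell contributes at most $2(i+i')$ differences. Summing over cells proves (9).

*Step 5: Testing one column of each type.* For every type still present, choose one remaining $(\theta^*,c)$ of that type. Apply Lemma 2, with $\varepsilon=1$ and fresh randomness, to the at most $n^4$ vectors
$$A[\cdot,c]-A[\cdot,c_1]+y_{\theta^*}.$$
By (8) and (9), each such vector differs in at most $5\eta$ positions from every remaining $\delta_\theta$ of its type.

Discard every $\theta$ that has a column whose type receives an estimate above $10\eta$. An isomorphism has $\delta_\theta=0$, so it is kept. Every column of a remaining disagreement has weight at most $15\eta=w/2$, as required. ∎

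### F. Communication Cost

*Proof of Theorem 1.* There are at most $\lambda$ scales, and they run in parallel. Each applies Lemma 3 twice in each of $J$ phases. All these applications together take $O(\lambda^2)$ rounds and $\tilde O(nk)$ queries, and they fail with probability $O(1/\lambda)$. The other queries of Sections III-A and III-C number $\tilde O(nk)$ and succeed w.h.p.

Lemma 7 and Theorem 3, with $r=k\lambda^3$, determine $\mathcal L\cap\mathrm{Iso}(A,B)$ in $O(\lambda)$ further rounds and $\tilde O(nk)$ further queries. By Lemma 6, $\mathrm{Iso}(A,B)$ is the union of the sets $\mathrm{Sol}(f)$ whose first member is an isomorphism. This also covers non-isomorphic inputs, for which the union is empty.

A run that would exceed its budget is aborted. One run is correct with probability $1-o(1)$, so the majority output of $O(c\lambda)$ parallel runs has the stated error probability. ∎

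*Proof of Theorem 2.* First suppose the graphs are simple. The agents build a spanning tree of $\mathcal H$ in $O(n)$ time steps. A linear query is a sum of $n$ terms, one computable by each agent. The terms are added along the tree, and the root broadcasts the answer. With pipelining, a round of $q$ queries takes $O(q+n)$ steps. Every agent receives every answer, so each can determine the next round and the final output. The total time is $\tilde O(n^{4/3})$.

By Newman's argument [11], the shared random string can be drawn from a fixed table of polynomially many strings, at the price of an arbitrarily small inverse-polynomial increase in the error. All agents find the same table by exhaustive search, and the root broadcasts a random index.

For weights of $q=O(\log n)$ bits, we use the layered encoding of [12], also used in [6]. Replace each vertex $u$ by a path $(u,1),\dots,(u,q)$. Join $(u,i)$ to $(v,i)$ when bit $i$ of the weight of $uv$ is one. Attach $i+1$ leaves to $(u,i)$. The numbers of leaves identify the layers, so the isomorphisms of the resulting simple graphs induce exactly the weight-preserving isomorphisms of the inputs. These graphs have $O(n\log^2n)$ vertices, and agent $u$ knows the columns of all vertices created from $u$. The preceding protocol applies. ∎

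**Remark 1.** Each round of Theorem 1 can be executed in one pass over a stream of edge insertions and deletions. This solves graph isomorphism in $O(\log^2n)$ passes while retaining $\tilde O(n^{4/3})$ bits. The bound counts the stored answers and the random index, but not the scratch space used to compute queries and the output. The $O(n^{3/2}\log n)$ algorithm of [6] uses a single pass and also bounds this scratch space.

## IV. Conclusion

We showed that agents holding single columns can match arbitrary graphs, including symmetric ones, with $\tilde O(n^{4/3})$ bits per link and a prescribed stopping time. This improves the exponent $3/2$ obtained from the best earlier sketch. The result concerns communication: the local searches take at least exponential time, and the logarithmic factors are large.

We have not shown that $4/3$ is optimal. A leaf agent must receive $\Omega(n\log n)$ bits to learn a random relabeling of an asymmetric graph, and whether $\tilde O(n)$ bits per link suffice is left open. Matching graphs with large adjacency disagreement is not addressed here.

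## Appendix: Proof of Lemma 3

### A. Describing Columns through Links

Fix the phase $j$ and write $g=g^B$. Let $\Omega_A$ be the set of pairs inside classes of $\mathcal P^A_{j-1}$, and let $\Omega_B$ be the set of pairs inside classes of $\mathcal P_j^B$.

Choose a representative of each class of $\mathcal P_j^B$. The $n$ pairs consisting of a vertex and its representative are the *base pairs*. A column is known on $\mathcal P_j^B$ once its values on the base pairs are known. Let $\nu$ be the equal mixture of two distributions on $\Omega_B$: a uniform base pair, and the pair of a test at a uniform vertex.

A *link* is a map $\varphi:F\to K^A_{j-1}$ with nonempty domain $F\subseteq V\setminus K^B_{j-1}$. Its *size* is $|F|$. The link *explains* $e\in\Omega_B$ if some $e'\in\Omega_A$ satisfies
$$B[e,v]=A[e',\varphi v]\qquad\text{for all }v\in F.$$
All values on the right are known. By (P1), for every isomorphism $\pi$, every restriction of $\pi^{-1}$ to a nonempty subset of $U^B$ explains all of $\Omega_B$. The links that the algorithm uses need not come from isomorphisms. They serve only to shorten descriptions.

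The next lemma rests on the Occam argument of [13].

**Lemma 8.** Let $W$ consist of $h$ independent samples from $\nu$. W.h.p. the following holds for every $x$ and every link $\varphi$ of size at most $x$ that explains all of $W$. Given $\varphi$, the values $B[e,v]$ on its domain have a self-delimiting description whose expected length, for $e\sim\nu$, is $O(\lambda+\lambda^3x/h)$.

*Proof.* There are at most $n^{2y}$ links of size $y$. A link that fails to explain a set of $\nu$-measure greater than $10y\lambda/h$ explains $W$ with probability at most $\exp(-10y\lambda)$. Hence, w.h.p., every link of size $y$ that explains $W$ fails on measure at most $10y\lambda/h$, simultaneously for all $y$. This applies to $\varphi$ and to all its restrictions.

Arrange the domain of $\varphi$ as the leaves of a binary tree of depth at most $\lambda$. Describe the values at $e$ recursively from the root. If the restriction to the current node explains $e$, record a suitable $e'$ and stop there. Otherwise continue to the children or, at a leaf, record the value itself.

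Each visited node costs $O(\lambda)$ bits. The number of visited nodes is at most one plus twice the number of nodes that fail to explain $e$. On each level of the tree, the expected number of such nodes is at most $10x\lambda/h$. ∎

Below, some vectors are learned from descriptions whose length is bounded only in expectation. We then apply Lemma 1 with $\lambda^5$ times that bound. This happens $O(\lambda)$ times, so by Markov's inequality all the descriptions fit with probability $1-O(\lambda^{-4})$.

### B. Selecting and Learning the New Columns

Let $\bar x$ be the largest power of two not exceeding $k^2$. Perform Steps 1–3 in parallel for $x=1,2,4,\dots,\bar x$.

*Step 1: A first packing.* Draw $k$ pairs from $\nu$ and query their values in all columns, at a cost of $nk$. Choose a maximal family of links of size $x$ that have disjoint domains and explain these pairs. Let $Q'_x$ be the union of their domains.

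*Step 2: A second packing.* Draw a fresh sample $W_x$ of $x$ pairs from $\nu$. By Lemma 8, their values on $Q'_x$ have a description of expected length
$$O\big((n/x)\cdot x\cdot(\lambda+\lambda^3x/k)\big)=\tilde O(nk).$$
Learn these values.

Let $\mathcal D_x$ be the family of domains of the links of size at most $x$ that lie in $Q'_x$ and explain $W_x$. Fix one such link for each domain. Choose a maximal disjoint family of members of $\mathcal D_x$ of size exactly $x$, and let $Q_x$ be its union. By Lemma 8,
$$\text{the values at }e\sim\nu\text{ on any }F\in\mathcal D_x\text{ need }O(\lambda^3)\text{ bits on average}. \tag{10}$$

For every isomorphism, maximality shows that each packing loses at most $x-1$ elements of $U^B$. Therefore
$$|U^B\setminus Q_x|\le2(x-1). \tag{11}$$
Also, every nonempty subset of $U^B\cap Q_x$ of size at most $x$ belongs to $\mathcal D_x$.

*Step 3: Selecting domains of large gain.* For $x=\bar x$, put $N_x=Q_x$. This is a union of at most $n/\bar x\le2k$ members of $\mathcal D_x$.

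For $x<\bar x$, draw $\lambda$ independent samples, each consisting of $h=kx\lambda^3$ tests at uniform vertices. The pair of a test has distribution at most $2\nu$. By (10), the values of all these pairs on $Q_x$ have a description of expected length $O(\lambda h\cdot(n/x)\lambda^3)=\tilde O(nk)$. Learn them.

Let $\hat g_i$ be the empirical version of $g$ on sample $i$. It is monotone and submodular, takes values in $[0,1]$, and can now be evaluated on subsets of $Q_x$.

Start with $N_x=\emptyset$. For $i=1,\dots,\lambda$, repeatedly add a domain $F\in\mathcal D_x$ with $F\subseteq Q_x$ and
$$\hat g_i(N_x\cup F)-\hat g_i(N_x)\ge i/k,$$
until none remains. Let $m_i$ be the number of additions in iteration $i$. Clearly $m_i\le k$.

We claim that w.h.p. $m_{i+1}\le m_i/2$ for every $i<\lambda$. Condition on the set $N^0$ obtained before iteration $i$. It is independent of samples $i$ and $i+1$. Suppose that $m=m_{i+1}>m_i/2$. Let $R$ and $R'$ be the unions of the domains added in the two iterations, so that $|R|\le2mx$ and $|R'|\le mx$. Consider the function of a test
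$$\psi(t,e)=\min\{1,t|(N^0\cup R\cup R')\cap\Delta_B(e)|\}-\min\{1,t|(N^0\cup R)\cap\Delta_B(e)|\},$$
which takes values in $[0,1]$. By submodularity and the stopping rule, its mean on sample $i$ is at most $im/k$. By the selection rule, its mean on sample $i+1$ is at least $(i+1)m/k$.

For fixed $m,R,R'$, the true mean of $\psi$ lies on one side of $(i+\frac12)m/k$. Chernoff's inequality then bounds the probability of these two events occurring together by
$$\exp\big(-\Omega(hm/(k\lambda))\big)=\exp\big(-\Omega(mx\lambda^2)\big).$$
There are at most $(n+1)^{3mx}$ choices of $(R,R')$. A union bound over these choices, $m$ and $i$ proves the claim.

It follows that $N_x$ is a union of at most $2k$ domains, and that $m_\lambda=0$. The set entering the last iteration is independent of the last sample. By Chernoff's inequality and a union bound over at most $(n+1)^x$ sets, w.h.p. any domain with true marginal gain above $2\lambda/k$ has empirical marginal gain at least $\lambda/k$. As nothing was added in that iteration,
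$$g(N_x\cup F)-g(N_x)\le2\lambda/k\qquad(F\in\mathcal D_x,\ F\subseteq Q_x). \tag{12}$$

*Step 4: Learning the selected columns.* Put $N^B=\bigcup_xN_x$, a union of $O(k\lambda)$ domains. The uniform distribution on base pairs is at most $2\nu$. By (10), the values of all base pairs on one domain have a description of $O(n\lambda^3)$ bits. Lemma 1 thus makes $N^B$ known on $\mathcal P_j^B$ with $\tilde O(nk)$ queries. Each of the four steps has used one round.

*Step 5: The remaining gain.* Fix any isomorphism. By (11), $U^B\subseteq Q_1$. Assign each $v\in U^B$ to the largest $x$ with $v\in Q_x$.

The columns assigned to $\bar x$ already belong to $N^B$. For $x<\bar x$, the columns assigned to $x$ lie in $U^B\setminus Q_{2x}$, so by (11) there are fewer than $4x$ of them. They are therefore covered by at most four members of $\mathcal D_x$ contained in $Q_x$. There are at most $\lambda$ values of $x$. Submodularity and (12) give
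$$g(N^B\cup U^B)-g(N^B)\le4\lambda\cdot\frac{2\lambda}k,$$
which is (2). None of the random events used above depends on the isomorphism, so the bound holds for all isomorphisms simultaneously. ∎

## References

[1] Q. V. Tran, Z. Sun, B. D. O. Anderson, and H.-S. Ahn, "Distributed computation of graph matching in multi-agent networks," arXiv:2002.08586, 2020.

[2] Y. Aflalo, A. Bronstein, and R. Kimmel, "On convex relaxation of graph isomorphism," *Proc. Natl. Acad. Sci. USA*, vol. 112, 2015.

[3] R. Levi and M. Medina, "Distributed testing of graph isomorphism in the CONGEST model," arXiv:2003.00468, 2020.

[4] E. Fischer and A. Matsliah, "Testing graph isomorphism," *SIAM J. Comput.*, vol. 38, 2008.

[5] K. Onak and X. Sun, "The query complexity of graph isomorphism: Bypassing distribution testing lower bounds," in *Proc. STOC*, 2018.

[6] Y.-A. Chen, T.-M. Cheung, Y. Hsiang, and M.-T. Tsai, "A polynomial randomized–deterministic space separation for streaming graph isomorphism," arXiv:2612.18900, 2026.

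[7] L. Babai, P. Erdős, and S. M. Selkow, "Random graph isomorphism," *SIAM J. Comput.*, vol. 9, 1980.

[8] R. Freivalds, "Probabilistic machines can use less running time," in *Proc. IFIP Congress*, 1977.

[9] N. Amsel et al., "Query efficient structured matrix learning," arXiv preprint, 2025.

[10] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, vol. 30, 2000.

[11] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, 1991.

[12] B. D. McKay and A. Piperno, *nauty and Traces User's Guide*.

[13] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Occam's razor," *Inf. Process. Lett.*, vol. 24, 1987.
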